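# A sharp dimension threshold for ridge-type estimation tuned by generalized cross-validation in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** Yüzbaşı, Ahmed and Aydın (2020) combine Speckman's smoothing spline method with ridge regression, and select the smoothing parameter by generalized cross-validation (GCV) for a given ridge constant $k$. We determine how many covariates this procedure tolerates. We assume normal errors, equally spaced knots, a bounded signal-to-noise ratio, $p/n\to\gamma<1$, and that $k$ is negligible beside the smallest eigenvalue of $X'X$. There is an explicit threshold $\gamma_*\approx0.389$. Below it, for every design, the fit agrees to first order with least squares computed with the nonparametric part known. Above it, there are well-conditioned designs on which, for small coefficients, the selected spline asymptotically interpolates the data and is inconsistent. This happens for every such $k>0$, however small, but not for $k=0$. For equicorrelated Gaussian covariates we find the exact boundary between the two regimes. Rescaling the ridge constant prevents interpolation for all $\gamma<1$.

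**Keywords** Generalized cross-validation · Ridge regression · Smoothing spline · Partially linear model · Phase transition

## 1 Introduction

Consider the partially linear regression model

$$y_i=x_i'\beta+f(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with $\beta\in\mathbb R^p$, a smooth function $f$ and independent $N(0,\sigma^2)$ errors. In matrix form, $y=g+\varepsilon$ with $g=X\beta+\mathbf f$.

Speckman (1988) estimates $\beta$ after removing a smooth trend from both $y$ and $X$. Yüzbaşı et al. (2020) do this with a cubic smoothing spline, add a ridge penalty, and build pretest and shrinkage estimators on the result. They choose the smoothing parameter by GCV for given $k$. Their model allows $p\le n$, and they recommend their estimators particularly when there are many nuisance covariates. Their theory, however, keeps $p$ fixed and takes $k=O(\sqrt n)$.

Earlier work gives reasons to expect the tuning step to be harmless. GCV, due to Craven and Wahba (1979), is asymptotically optimal for splines under the conditions of Li (1986). For fixed $p$ and without ridge, Chen and Shiau (1994) obtained efficient estimators of $\beta$ with data-driven spline smoothing. When $p$ is proportional to $n$, GCV consistently tunes ordinary ridge regression; see Patil et al. (2021), Hastie et al. (2022) and, under misspecification, Shinkyu (2026). The closest work on failure is Wahba and Wang (1995). For smoothing problems without covariates, they bound the probability that GCV has a minimum at zero, and their bound vanishes exponentially fast.

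In this paper we show that combining the spline with the ridge penalty creates a failure whose probability tends to one. The smoothing parameter rescales the partial residuals, so GCV can use it to strengthen the ridge penalty, at the price of an interpolating spline. We find the exact value of $p/n$ at which this first becomes possible. It marks the limit of any extension of the procedure to growing $p$ that is valid for all designs. To our knowledge, neither the phenomenon nor the thresholds have been described before.

Section 2 defines the estimator and Sect. 3 describes the two regimes. The threshold is given in Sect. 4. Section 5 treats the covariates simulated by Yüzbaşı et al., Sect. 6 gives safe tuning rules, and Sect. 7 concludes. Proofs are in the Appendix.

## 2 Full model estimation

As in the simulations of Yüzbaşı et al., let $t_i=(i-0.5)/n$. The function $f$ is fixed, with $f'$ absolutely continuous and $J=\int_0^1(f'')^2<\infty$. Let $K$ be the cubic spline penalty matrix divided by $n^3$; this only changes the unit of the smoothing parameter. Thus

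$$K=\Delta'T^{-1}\Delta,$$

where $\Delta$ is the $(n-2)\times n$ second-difference matrix and $T=\operatorname{tridiag}(1/6,2/3,1/6)$. For $\lambda>0$ put

$$S_\lambda=(I+\lambda K)^{-1},\qquad A=I-S_\lambda,\qquad \tilde X=AX,\qquad\tilde y=Ay.$$

The full model ridge estimator and the fit are

$$\hat\beta=(\tilde X'\tilde X+kI)^{-1}\tilde X'\tilde y,\qquad \hat{\mathbf f}=S_\lambda(y-X\hat\beta),\qquad\hat y=X\hat\beta+\hat{\mathbf f}.$$

Let $H=\tilde X(\tilde X'\tilde X+kI)^{-1}\tilde X'$ and $B=(I-H)A$. For $k=0$, $H$ is the projection onto the column space of $\tilde X$. Then $y-\hat y=By$, and the criterion of Yüzbaşı et al. is

$$\operatorname{GCV}(\lambda)=\frac{n\|By\|^2}{(\operatorname{tr}B)^2}.\tag{2}$$

We let $\hat\lambda\in(0,\infty)$ be any measurable choice with $\operatorname{GCV}(\hat\lambda)\le\inf_\lambda\operatorname{GCV}(\lambda)+o_P(1)$. All estimators in the theorems are evaluated at $\hat\lambda$.

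## 3 Smoothing and interpolation

We say that GCV *smooths* if $\operatorname{tr}S_{\hat\lambda}/n\to0$ in probability, and that it *interpolates* if $\operatorname{tr}S_{\hat\lambda}/n\to1$ in probability. By Lemma 1 of the Appendix, these are equivalent to $\hat\lambda\to\infty$ and $\hat\lambda\to0$, respectively.

The two regimes compete for the following reason. For large $\lambda$ and a negligible ridge, the fit is essentially least squares, and (2) is close to

$$v_*=\frac{\sigma^2}{1-\gamma}.$$

For small $\lambda$ we have $A\approx\lambda K$, so $\hat\beta$ approximately minimizes

$$\|K(y-X\beta)\|^2+(k/\lambda^2)\|\beta\|^2.$$

Criterion (2) is unchanged when $B$ is multiplied by a scalar. Near $\lambda=0$, therefore, GCV is in effect tuning a weighted ridge regression with penalty $k/\lambda^2$. The question is whether that regression can score below $v_*$.

The answer depends on the limiting spectrum of $K$, which is the law of

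$$\mu(\omega)=\frac{12(1-\cos\omega)^2}{2+\cos\omega},\qquad\omega\sim\text{Uniform}(0,\pi).$$

We write $\langle\cdot\rangle$ for the average over $\omega$. For $0\le\gamma<1$ define

$$m_j(\gamma)=\frac1\pi\int_0^{\pi(1-\gamma)}\mu(\omega)^j\,d\omega,$$

$$D(\gamma)=\min_c\frac1\pi\int_0^{\pi(1-\gamma)}\{c\mu(\omega)-1\}^2d\omega=1-\gamma-\frac{m_1^2}{m_2}.$$

The function $D$ is continuous and nonincreasing, with $D(0)>0$ and $D(1/2)<1/2$. Hence there is a unique $\gamma_*\in(0,1/2)$ with

$$D(\gamma_*)=\gamma_*.\tag{3}$$

The integrals are elementary. With $\theta=\pi(1-\gamma)$ and $G=\frac2{\sqrt3}\arctan\{\tan(\theta/2)/\sqrt3\}$,

$$\frac{\pi m_1}{12}=9G-4\theta+\sin\theta,$$

$$\frac{\pi m_2}{144}=\frac{69\theta}2-54G-\frac{27\sin\theta}{2+\cos\theta}-8\sin\theta+\frac{\sin2\theta}4.$$

Solving (3) gives $\gamma_*\approx0.389$.

## 4 Asymptotic analysis

Let $p/n\to\gamma\in[0,1)$. The design $X$ has rank $p$, and $X$, $\beta$ and $k$ are nonrandom and may depend on $n$. Unless stated otherwise, $k>0$. We impose two regularity conditions:

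(i) $\kappa_n=k/\lambda_{\min}(X'X)\to0$;

(ii) $\|X\beta\|^2=O(n)$.

When $\lambda_{\min}(X'X)$ is of order $n$, condition (i) says that $k=o(n)$. This includes the range $k=O(\sqrt n)$ of Yüzbaşı et al.

**Theorem 1**

(a) *If $\gamma<\gamma_*$, then GCV smooths for all $X$, $\beta$ and $k$ satisfying (i) and (ii).*

(b) *If $\gamma_*<\gamma<1$, there are a constant $r_0>0$ and designs $X$, with the eigenvalues of $X'X/n$ bounded away from zero and infinity, that have the following property. For every positive sequence $k=o(n)$ and all $\beta$ with $\|\beta\|\le r_0$, GCV interpolates and $\hat\lambda=O_P(\sqrt{k/n})$.*

*Proof* See Appendix. □

To describe the consequences, let $P$ be the projection onto the column space of $X$, and put $\Pi=I-P$. Let $\hat\beta^\circ=(X'X)^{-1}X'(y-\mathbf f)$ be the least squares estimator with $f$ known. To separate $\mathbf f$ from $X\beta$ we use a further condition:

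(iii) for some $\delta_0,c>0$ and all large $n$, $\|\Pi v\|\ge c\|v\|$ for all $v$ in the span of the eigenvectors belonging to the $\lfloor\delta_0n\rfloor$ smallest eigenvalues of $K$.

**Theorem 2** *Assume (i) and (ii).*

(a) *If GCV smooths, then $\|\hat y-X\hat\beta^\circ-\mathbf f\|^2=o_P(n)$ and $\|\hat y-g\|^2/n\to\gamma\sigma^2$ in probability. If (iii) also holds, then $\|\hat{\mathbf f}-\mathbf f\|^2=o_P(n)$ and $\|X(\hat\beta-\hat\beta^\circ)\|^2=o_P(n)$.*

(b) *If GCV interpolates, then $\|\hat y-g\|^2/n\to\sigma^2$ in probability, and*

$$\|\hat{\mathbf f}-\mathbf f\|^2/n\ge(1-\gamma)\sigma^2-o_P(1).$$

*Proof* See Appendix. □

Three comments follow.

1. The designs in Theorem 1(b) are well conditioned and satisfy (iii). The failure is due neither to multicollinearity nor to confounding between $X$ and $f$.
2. On these designs the effective penalty $k/\hat\lambda^2$ is at least of order $n$, however small $k$ is.
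3. The configurations in Tables 1 and 2 of Yüzbaşı et al. have $p/n\le0.3$, which is below the threshold.

## 5 Equicorrelated Gaussian covariates

Now let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $\varepsilon$, with

$$\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1',\qquad 0\le\rho<1\text{ fixed}.$$

This is the design simulated by Yüzbaşı et al. For $q\ge0$ put

$$h_j(q)=\left\langle\Big(\frac{q\mu^2}{1+q\mu^2}\Big)^j\right\rangle,\qquad\varphi(q)=\frac{\langle\mu^2/(1+q\mu^2)^2\rangle}{\langle\mu/(1+q\mu^2)\rangle^2},$$

and define

$$s_c(\gamma)=\sup_{q\ge0:\ h_1(q)<\gamma}\ \Big(1-\frac{h_1(q)}\gamma\Big)^{-2}\left\{\frac{\gamma-h_2(q)}{\gamma(1-\gamma)\varphi(q)}-1\right\}.\tag{4}$$

**Theorem 3** *Let $0<\gamma<1$, $k>0$ and $k=o(n)$. Suppose that $\beta'\Sigma\beta=O(1)$ and $(1-\rho)\|\beta\|^2/\sigma^2\to s$. Then (i)–(iii) hold almost surely, and:*

(a) *if $s>s_c(\gamma)$, GCV smooths and $\|\hat{\mathbf f}-\mathbf f\|^2=o_P(n)$;*

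(b) *if $s<s_c(\gamma)$, GCV interpolates and $\|\hat{\mathbf f}-\mathbf f\|^2/n\ge(1-\gamma)\sigma^2-o_P(1)$.*

*Proof* See Appendix. □

The supremum (4) is finite. Indeed, write $h=q\mu^2/(1+q\mu^2)$. When $h_1=\gamma$, strict concavity gives

$$(\gamma-h_2)/\varphi=\langle\sqrt{h(1-h)}\rangle^2<\gamma(1-\gamma),$$

so the expression in braces is negative near that endpoint.

Taking $q=0$ in (4) gives a simple sufficient condition for interpolation:

$$(1-\gamma)(1+s)\varphi(0)<1,\qquad\varphi(0)=\frac{69/2-18\sqrt3}{(3\sqrt3-4)^2}\approx2.323.$$

Thus every fixed $s$ leads to interpolation when $\gamma$ is close enough to one. For $s=0$, any $\gamma\ge0.57$ suffices. The coefficients $\beta=(1,1,1,1,1,0,\dots,0)'$ and the variance $\sigma^2=1$ used by Yüzbaşı et al. give $s=5(1-\rho)$. For these, stronger collinearity enlarges the range of $\gamma$ in which $s<s_c(\gamma)$.

## 6 Safe tuning rules

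**Theorem 4** *Let $0\le\gamma<1$ and assume (i) and (ii). Under each of the following modifications GCV smooths, and the conclusions of Theorem 2(a) hold:*

(a) $k=0$;

(b) *$k$ is replaced by $k\operatorname{tr}(A^2)/n$ at each $\lambda$;*

(c) *the search is restricted to $\operatorname{tr}S_\lambda\le\alpha n$, for a fixed $\alpha\in(0,1)$.*

*Proof* See Appendix. □

Rule (b) makes the penalty scale with the partial residuals. Rule (a), together with Theorems 1(b) and 3(b), shows that the tuned procedure is discontinuous at $k=0$.

## 7 Conclusion

Under our assumptions, the GCV-tuned ridge-type estimator behaves well for every design when $p/n$ tends to a limit below $\gamma_*\approx0.389$, and no larger constant has this property. For equicorrelated Gaussian covariates the boundary is (4). Pretest and shrinkage estimators computed from the same partial residuals inherit the selected smoothing parameter.

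The damage we establish concerns $\hat{\mathbf f}$ and $\hat y$; we do not claim that $\hat\beta$ becomes worse than least squares. The boundary cases $\gamma=\gamma_*$ and $s=s_c(\gamma)$ are left undecided. We have also not treated joint selection of $(\lambda,k)$, as in Amini and Roozbeh (2015).

## Appendix

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K$, with orthonormal eigenvectors $v_j$. Put

$$b=\frac\lambda{1+\lambda},\qquad M=I-H,\qquad C=\frac Bb,\qquad w_j=\frac{(1+\lambda)\mu_j}{1+\lambda\mu_j}.$$

The $w_j$ are the eigenvalues of $A/b$, in decreasing order. Define

$$e(\lambda)=\frac{(\operatorname{tr}C)^2}{\|C\|_F^2},\qquad V(\lambda)=\frac{n\sigma^2}{e(\lambda)}+\frac{n\|Cg\|^2}{(\operatorname{tr}C)^2},\qquad\eta(\lambda)=\frac{k}{b^2\lambda_{\min}(X'X)}.$$

Lemmas 1–4 also cover rules (a) and (b) of Theorem 4. In those cases $k$, in $H$ and in $\eta$, denotes the ridge constant actually used at $\lambda$. Conditions (i) and (ii) are assumed throughout.

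**Lemma 1** *We have $0\le\mu_j\le48$ and $\mathbf f'K\mathbf f\le J/n^3$. The empirical distribution of the $\mu_j$ converges to the law of $\mu(\omega)$, which has no atoms. For some $c_0>0$, all large $n$ and all $\lambda$,*

$$\min(1,\mu_j)\le w_j\le48,\qquad\|C\|\le48,\qquad\operatorname{tr}C\ge c_0n.$$

*Proof* The bound on $\mu_j$ follows from $\|\Delta\|\le4$ and $T\ge I/3$. The quantity $n^3\mathbf f'K\mathbf f$ is the roughness of the natural spline interpolating $f$, which is at most $J$ (Green and Silverman 1994, Chap. 2).

Let $L=\operatorname{tridiag}(-1,2,-1)$, of order $n-2$. Then $T=I-L/6$, and $\Delta\Delta'-L^2$ has rank two. The nonzero eigenvalues of $K$ are those of $T^{-1/2}\Delta\Delta'T^{-1/2}$. This is a rank-two perturbation of $L^2T^{-1}$, whose eigenvalues are $\mu(j\pi/(n-1))$. Interlacing gives the limit law. It has no atoms because $\mu$ is strictly increasing.

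Each $w_j$ lies between $1$ and $\mu_j$, and $\|M\|\le1$. Finally, $M$ dominates a projection of rank $n-p$. Ky Fan's inequality gives $\operatorname{tr}C\ge\sum_{j>p}w_j\ge c_0n$. □

**Lemma 2** *In probability,*

$$\sup_\lambda|\operatorname{GCV}(\lambda)-V(\lambda)|\to0,\qquad\sup_\lambda\frac1n\Big|\|(B-\Pi)\varepsilon\|^2-\sigma^2\|B-\Pi\|_F^2\Big|\to0.$$

*Proof* Each entry of $C$ and $B$ is a rational function of $\lambda$, of degree bounded by a fixed power of $n$. For $k=0$ this holds because $\ker A$ does not depend on $\lambda$. The entries are bounded by $48$, and a nonconstant rational function takes each value at most as often as its degree. So the total variation of each entry on $(0,\infty)$ is polynomial in $n$. The curves $\lambda\mapsto C$ and $\lambda\mapsto B$ therefore have $1/n$-nets in operator norm of polynomial size, whatever $X$ and $k$ are.

For a fixed matrix $F$ with $\|F\|\le49$ and a fixed vector $u$ with $\|u\|^2=O(n)$, Gaussian concentration gives

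$$P\Big(\big|\|F\varepsilon+u\|^2-\sigma^2\|F\|_F^2-\|u\|^2\big|>\delta n\Big)\le2e^{-c(\delta)n}.$$

Apply this over the nets, with $(F,u)=(C,Cg)$ and $(B-\Pi,0)$. The claims follow from $\|g\|^2=O(n)$, $\|\varepsilon\|^2=O_P(n)$ and $\operatorname{tr}C\ge c_0n$. □

The next inequality determines $\gamma_*$. It holds for every design and every ridge constant.

**Lemma 3**

$$e(\lambda)\le p+\frac{\big(\sum_{j>p}w_j\big)^2}{\sum_{j>p}w_j^2}.$$

*Proof* Let $s_1\ge\dots\ge s_n$ be the singular values of $C=MA/b$. Since $\|M\|\le1$, we have $s_j\le w_j$. Since $C-A/b$ has rank at most $p$, we have $s_{j-p}\ge w_j$ for $j>p$.

Put $c=\operatorname{tr}C/\|C\|_F^2>0$. As $\operatorname{tr}C\le\sum_is_i$,

$$n-e(\lambda)=\|cC-I\|_F^2\ge\sum_i(cs_i-1)^2.$$

Assign to each $j>p$ an index $i(j)$ as follows.

- If $cw_j\ge1$, take $i(j)=j-p$. Then $cs_{i(j)}\ge cw_j\ge1$.
- If $cw_j<1$, take $i(j)=j$. Then $cs_{i(j)}\le cw_j<1$.

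The assignment is injective within each case. The two cases cannot share an index, because $cs_i\ge1$ in one and $cs_i<1$ in the other. Hence

$$n-e(\lambda)\ge\sum_{j>p}(cw_j-1)^2\ge n-p-\frac{(\sum_{j>p}w_j)^2}{\sum_{j>p}w_j^2}.\qquad\square$$

**Lemma 4** *The following statements hold, each inequality for all large $n$.*

(a) *For each $\delta>0$ there is $\eta_0>0$ such that $V(\lambda)\ge v_*-\delta$ whenever $\eta(\lambda)\le\eta_0$.*

(b) *For each $\lambda_1<\infty$ there are $\delta,\eta_0>0$ such that $V(\lambda)\ge v_*+\delta$ whenever $\lambda\le\lambda_1$ and $\eta(\lambda)\le\eta_0$.*

(c) *For each $\delta>0$ there is $\lambda_1$ such that $\sup_{\lambda\ge\lambda_1}\|B-\Pi\|_F^2\le\delta n$. Moreover, $V(n)\to v_*$.*

*Proof* Let $\Pi_\lambda$ project onto the orthogonal complement of the columns of $\tilde X$. Its rank lies between $n-p$ and $n-p+2$.

Fix $x\in(0,1)$. By interlacing and $w_j\ge\min(1,\mu_j)$, all but $\#\{j:\mu_j\le x\}$ of the $p$ squared singular values of $\tilde X$ are at least $b^2x^2\lambda_{\min}(X'X)$. The nonzero eigenvalues of $M-\Pi_\lambda$ are $k/(k+d)$, where $d$ runs over the nonzero squared singular values. Thus

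$$\|M-\Pi_\lambda\|_F^2\le\#\{j:\mu_j\le x\}+n\,\eta(\lambda)^2/x^4.\tag{5}$$

Choosing first $x$ and then $\eta_0$ makes this an arbitrarily small multiple of $n$. By Lemma 1, $e(\lambda)/n$ is then arbitrarily close to $e_0(\lambda)/n$, where

$$e_0(\lambda)=\frac{(\operatorname{tr}\Pi_\lambda A)^2}{\|\Pi_\lambda A\|_F^2}=\operatorname{rank}\Pi_\lambda-\min_c\operatorname{tr}\{\Pi_\lambda(cA/b-I)^2\}.\tag{6}$$

In particular $e_0\le n-p+2$, which proves (a).

For (b), the trace in (6) is at least the sum of the $n-p$ smallest numbers $(cw_j-1)^2$. For $\lambda\le\lambda_1$, the derivative of $\log w_j$ with respect to $\log\mu_j$ is at least $1/(1+48\lambda_1)$. So, for $0<\xi<1$, the indices with $|cw_j-1|\le\xi$ have their $\log\mu_j$ in an interval of length at most

$$(1+48\lambda_1)\log\frac{1+\xi}{1-\xi}.$$

The limiting spectrum has no atoms. Hence, for small $\xi$ and large $n$, there are at most $(n-p)/2$ such indices, uniformly in $c$ and $\lambda\le\lambda_1$. It follows that $e_0\le n-p+2-\xi^2(n-p)/2$, which proves (b).

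For (c), note that $\Pi_\lambda P=\Pi_\lambda S_\lambda P$ and $\operatorname{rank}\Pi\le\operatorname{rank}\Pi_\lambda$. Therefore

$$\|\Pi_\lambda-\Pi\|_F^2\le2\|\Pi_\lambda P\|_F^2\le2\|S_\lambda\|_F^2,$$

and so

$$\|B-\Pi\|_F\le\|M-\Pi_\lambda\|_F+(1+\sqrt2)\|S_\lambda\|_F.$$

On $\lambda\ge\lambda_1$, $\eta(\lambda)\to0$ uniformly by (i). Also $\|S_\lambda\|_F^2/n\le\langle(1+\lambda_1\mu)^{-2}\rangle+o(1)$, which is small for large $\lambda_1$. With (5), this proves the first claim.

At $\lambda=n$ we have $\|B\mathbf f\|^2\le\lambda\mathbf f'K\mathbf f\to0$. Further, $BX=0$ if $k=0$, and otherwise

$$BX=k\tilde X(\tilde X'\tilde X+kI)^{-1},\qquad\|BX\|\le\sqrt k/2.\tag{7}$$

Hence $\|BX\beta\|^2\le\kappa_n\|X\beta\|^2/4=o(n)$, and $V(n)\to v_*$. □

**Proposition 1**

(a) *If $\liminf_n\inf_{\lambda\le\lambda_1}V(\lambda)>v_*$ for every $\lambda_1$, then GCV smooths.*

(b) *If $k$ does not depend on $\lambda$ and $\limsup_n\inf_\lambda V(\lambda)<v_*$, then $\hat\lambda=O_P(\sqrt{\kappa_n})$ and GCV interpolates.*

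*Proof* By Lemma 2, $V(\hat\lambda)\le\inf V+o_P(1)$. Part (a) follows by comparison with $V(n)\to v_*$. In (b), Lemma 4(a) forces $\eta(\hat\lambda)>\eta_0$ with probability tending to one. That is, $b^2<\kappa_n/\eta_0$ at $\hat\lambda$. □

*Proof (Theorem 1)* (a) For $\lambda\le\lambda_0$ we have $w_j=\mu_j\{1+O(\lambda_0)\}$. Lemmas 1 and 3 give

$$\frac{e(\lambda)}n\le\gamma+\frac{m_1^2}{m_2}+O(\lambda_0)+o(1)=1-D(\gamma)+O(\lambda_0)+o(1).$$

Since $D(\gamma)>\gamma$, a small $\lambda_0$ keeps $V$ above $v_*$ by a fixed amount on $(0,\lambda_0]$. On $[\lambda_0,\lambda_1]$, $\eta(\lambda)\to0$ uniformly, so Lemma 4(b) does the same. Proposition 1(a) applies.

(b) Put $c_*=m_2/m_1$. This is a weighted mean of $\mu$ on $(0,\pi(1-\gamma))$, so

$$0<c_*<\mu(\pi(1-\gamma))=\lim\mu_p.$$

For large $n$, let the $j$th column of $X$ be

$$\sqrt{nd_j}\,v_j,\qquad d_j=\frac{\mu_j/c_*-1}{\mu_j^2},\qquad j=1,\dots,p.$$

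The $d_j$ are the eigenvalues of $X'X/n$, and they are bounded away from zero and infinity. Conditions (i) and (ii) hold for $k=o(n)$ and bounded $\beta$, and (iii) holds for any $\delta_0<1-\gamma$.

Take $\lambda=\sqrt{k/n}$, which tends to zero. In the basis $(v_j)$ the matrix $C$ is diagonal. Up to a uniform $O(\lambda)$, its entries are

$$\frac{\mu_j}{1+\mu_j^2d_j}=c_*\quad(j\le p),\qquad\mu_j\quad(j>p).$$

Since $m_2=c_*m_1$,

$$\frac{e(\lambda)}n\to\frac{(\gamma c_*+m_1)^2}{\gamma c_*^2+m_2}=\gamma+\frac{m_1^2}{m_2}=1-D(\gamma)>1-\gamma.$$

Also $\|CX\beta\|^2=O(n\|\beta\|^2)$ and

$$\|C\mathbf f\|^2\le48(1+\lambda)^2J/n^3.\tag{8}$$

For small enough $r_0$ it follows that $\limsup V(\lambda)<v_*$. Proposition 1(b) applies. □

*Proof (Theorem 2)* (a) At $\hat\lambda$, Lemma 4(c) gives $\|B-\Pi\|_F^2=o_P(n)$, so $n\sigma^2/e(\hat\lambda)\to v_*$. Since $V(\hat\lambda)\le V(n)+o_P(1)=v_*+o_P(1)$, we obtain $\|Bg\|^2=o_P(n)$. By Lemma 2, $\|(B-\Pi)\varepsilon\|^2=o_P(n)$. Therefore, in norm,

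$$\hat y=y-By=g+P\varepsilon+o_P(\sqrt n).$$

As $g+P\varepsilon=X\hat\beta^\circ+\mathbf f$, the first two claims follow.

Assume (iii), and let $E$ project onto the orthogonal complement of the span named there. On the range of $E$, the eigenvalues of $K$ are bounded away from zero. The identity $\hat\lambda K\hat{\mathbf f}=y-\hat y$ and the bound $\|y-\hat y\|\le\|y\|$ give $\|E\hat{\mathbf f}\|=o_P(\sqrt n)$. By Lemma 1, $\|E\mathbf f\|\to0$. Moreover,

$$\Pi(\hat{\mathbf f}-\mathbf f)=\Pi(\hat y-g)=o_P(\sqrt n).$$

Condition (iii) now gives

$$c\|(I-E)(\hat{\mathbf f}-\mathbf f)\|\le\|\Pi(\hat{\mathbf f}-\mathbf f)\|+\|E(\hat{\mathbf f}-\mathbf f)\|=o_P(\sqrt n).$$

Thus $\|\hat{\mathbf f}-\mathbf f\|=o_P(\sqrt n)$. The claim about $\hat\beta$ follows by subtraction.

(b) We have $\|y-\hat y\|\le48\hat\lambda\|y\|=o_P(\sqrt n)$. Hence $\hat y-g=\varepsilon+o_P(\sqrt n)$, and

$$\|\hat{\mathbf f}-\mathbf f\|\ge\|\Pi(\hat y-g)\|=\|\Pi\varepsilon\|+o_P(\sqrt n).\qquad\square$$

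For Theorem 3 we use the following special case of Rubio and Mestre (2011, Theorem 1). Let $Z$ be an $n\times(p-1)$ standard Gaussian matrix, and put

$$M_\tau=(I+\tau KZZ'K/n)^{-1}.$$

For fixed $\tau>0$ and $j=0,1,2$, almost surely,

$$\frac1n\operatorname{tr}(K^jM_\tau)\to\Big\langle\frac{\mu^j}{1+q\mu^2}\Big\rangle,\qquad\text{where }q>0\text{ solves }\ \frac q\tau+h_1(q)=\gamma.\tag{9}$$

The map $\tau\mapsto q$ is a smooth increasing bijection from $(0,\infty)$ onto $\{q>0:h_1(q)<\gamma\}$. We obtain squared resolvents by differentiation, a standard device in the analysis of ridge regression (see Dobriban and Wager 2018).

**Lemma 5** *For fixed $\tau>0$, almost surely,*

$$\frac1n\operatorname{tr}(K^2M_\tau^2)\to\frac{\gamma(h_1-h_2)}{q(\gamma-h_2)},\qquad\frac1{\tau p}\operatorname{tr}(M_\tau-M_\tau^2)\to\frac{(h_1-h_2)(\gamma-h_1)^2}{q\gamma(\gamma-h_2)}.$$

*Proof* We have $d(\tau M_\tau)/d\tau=M_\tau^2$. The functions $\tau\mapsto\tau\operatorname{tr}(K^jM_\tau)/n$ are concave, so their derivatives converge to the derivatives of their smooth limits. By (9), these limits are $\tau(1-h_1)$ for $j=0$ and $h_1/(\gamma-h_1)$ for $j=2$. From $q\,dh_1/dq=h_1-h_2$ and $\tau=q/(\gamma-h_1)$,

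$$\frac{dh_1}{d\tau}=\frac{(h_1-h_2)(\gamma-h_1)^2}{q(\gamma-h_2)}.$$

Substitution gives both formulas. □

*Proof (Theorem 3)* *Step 1: the conditions.* An $N\times m$ standard Gaussian matrix, $m\le N$, has all its singular values in $[\sqrt N-\sqrt m-x,\sqrt N+\sqrt m+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001). Hence $\lambda_{\min}(X'X)\ge cn$ eventually, almost surely, which gives (i). Condition (ii) holds because $\|X\beta\|^2$ is $\beta'\Sigma\beta$ times a $\chi_n^2$ variable.

The range of $\Pi$ is distributed as the column space of an $n\times(n-p)$ standard Gaussian matrix $W$, and $\|\Pi v\|\ge\|W'v\|/\|W\|$. The same singular value bounds give (iii) for any $\delta_0<1-\gamma$.

We may therefore apply the earlier results conditionally on $X$. By passing to subsequences, it suffices to verify the hypotheses of Proposition 1 in probability.

*Step 2: reduction.* Ridge regression is equivariant under rotations of the coefficients. So we may write

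$$X=[\sqrt{1-\rho}\,Z,\ x],\qquad\beta=(\beta_0',\beta_*)',$$

where $x\sim N(0,(1-\rho+\rho p)I)$ is independent of $Z$. If $\rho>0$, then $\beta_*\to0$ because $\beta'\Sigma\beta=O(1)$. If $\rho=0$, we choose the rotation so that $\beta_*=0$. In both cases $(1-\rho)\|\beta_0\|^2\to s\sigma^2$.

Parametrize $\lambda$ by $\tau=(1-\rho)n\lambda^2/k$, and fix $0<\tau_0<\tau_1<\infty$. Uniformly on $\tau\le\tau_1$, we have $\lambda\to0$ and $A/b=K+o(1)$.

Let $M^0$ be the matrix $M$ computed without the column $x$. Since $\|Z\|^2=O(n)$, we have $M^0=M_\tau+o(1)$ in operator norm, uniformly on $\tau\le\tau_1$. The matrix $M_\tau$ is Lipschitz in $\tau$, with a constant bounded in $n$. Finally, $M-M^0$ has rank at most one and norm at most one. By (9) and Lemma 5, uniformly on $\tau\le\tau_1$,

$$\frac{\operatorname{tr}C}n\to\Big\langle\frac\mu{1+q\mu^2}\Big\rangle,\qquad\frac{\|C\|_F^2}n\to\frac\gamma{\gamma-h_2}\Big\langle\frac{\mu^2}{(1+q\mu^2)^2}\Big\rangle.\tag{10}$$

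By (8), $C\mathbf f$ is negligible on this range.

*Step 3: the bias for $\tau_0\le\tau\le\tau_1$.* By (7), $\|CX\beta\|^2/n=\beta'Q\beta$, where

$$Q=\frac{k^2}{nb^2}\tilde X'\tilde X(\tilde X'\tilde X+kI)^{-2}.$$

This matrix satisfies

$$\|Q\|\le\frac{(1+\lambda)^2}{4\tau},\qquad\operatorname{tr}Q=\frac{(1-\rho)(1+\lambda)^2}\tau\operatorname{tr}(M-M^2).$$

Thus $\beta_*$ contributes $o(1)$. The law of $Z$ is invariant under right rotations, so we may take $\beta_0$ uniform on its sphere and independent of $X$. The quadratic form then has conditional variance $O(1/p)$, and it equals $\|\beta_0\|^2\operatorname{tr}Q/p+o_P(1)$. Lemma 5 gives, for each fixed $\tau$,

$$\frac{\|CX\beta\|^2}n\to s\sigma^2\,\frac{(h_1-h_2)(\gamma-h_1)^2}{q\gamma(\gamma-h_2)}\quad\text{in probability}.\tag{11}$$

To make this uniform, differentiate in $\log\lambda$. From $\dot A=S_\lambda A$ we get $\dot M=-MS_\lambda H-HS_\lambda M$, and hence

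$$\dot B=(I-2H)S_\lambda B.$$

So $\|\dot BX\beta\|\le\|BX\beta\|$. The left side of (11) is therefore equicontinuous in $\log\tau$, and (11) holds uniformly on $[\tau_0,\tau_1]$.

Note that $(h_1-h_2)/q=\langle\mu^2/(1+q\mu^2)^2\rangle$. Combining (10) and (11), uniformly on $[\tau_0,\tau_1]$ and in probability,

$$V\to\Psi(q)=\sigma^2\varphi(q)\,\frac\gamma{\gamma-h_2}\Big\{1+s\Big(1-\frac{h_1}\gamma\Big)^2\Big\}.\tag{12}$$

*Step 4: the bias for $\tau\le\tau_0$.* Put $u=\sqrt{1-\rho}\,Z\beta_0$. By the Sherman–Morrison formula,

$$CX\beta=(M^0A/b)(u+ax)$$

for some random scalar $a$. Here $M^0A/b=K+O(\tau_0)+o(1)$ in operator norm.

The vectors $u$ and $x$ are independent isotropic Gaussian vectors. Consequently, uniformly in $a$,

$$\|K(u+ax)\|^2=\{\langle\mu^2\rangle+o_P(1)\}(\|u\|^2+a^2\|x\|^2),$$

$$\|u+ax\|^2=\{1+o_P(1)\}(\|u\|^2+a^2\|x\|^2).$$

Since $\|u\|^2/n\to s\sigma^2$, it follows that $\|CX\beta\|^2/n\ge s\sigma^2\langle\mu^2\rangle-O(\tau_0)-o_P(1)$. With (10),

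$$\inf_{\tau\le\tau_0}V\ge\Psi(0)-O(\tau_0)-o_P(1).\tag{13}$$

*Step 5: conclusion.* If $s<s_c(\gamma)$, then by (4) and continuity $\Psi(q)<v_*$ for some $q>0$ with $h_1(q)<\gamma$. By (12), Proposition 1(b) applies.

If $s>s_c(\gamma)$, then $\Psi(q)>v_*$ for all $q\ge0$ with $h_1(q)<\gamma$. Given $\lambda_1$, take $\eta_0$ from Lemma 4(b). Since $\eta(\lambda)\le2\kappa_n+O(1/\tau)$, we can choose $\tau_1$ so that $\eta\le\eta_0$ on $\tau>\tau_1$ for large $n$. Choose $\tau_0$ small in (13). Then, with probability tending to one, $V$ exceeds $v_*$ by a fixed amount on each of three ranges:

- on $\tau\le\tau_0$, by (13);
- on $\tau_0\le\tau\le\tau_1$, by (12) and compactness;
- on $\tau>\tau_1$, $\lambda\le\lambda_1$, by Lemma 4(b).

Proposition 1(a) applies. In both cases the assertions about $\hat{\mathbf f}$ follow from Theorem 2. □

*Proof (Theorem 4)* Under (a), $\eta\equiv0$. Under (b), $\operatorname{tr}(A^2)/n\le48^2b^2$, so $\eta(\lambda)\le48^2\kappa_n$ for all $\lambda$. Under (c), Lemma 1 shows that, for large $n$, the search is confined to $\lambda\ge\lambda_0$ for some $\lambda_0>0$, and that $\lambda=n$ is allowed.

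In each case $\eta\to0$ uniformly over the search set. Lemmas 2, 4(b) and 4(c) then give $\hat\lambda\to\infty$ in probability, as in Proposition 1(a). The proof of Theorem 2(a) is unchanged. □
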